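\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\rhat}{\widehat{R}}
\newcommand{\ehat}{\widehat{e}}
\newcommand{\Thetahat}{\widehat{\Theta}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\E}{E}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\pl}{pl}

\title{The Limits of Valid Inference on Regions of a Parameter Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

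\begin{document}
\maketitle

\begin{abstract}
Uniform convergence of the empirical risk gives valid tests of whether a region contains an optimal, or nearly optimal, parameter of a machine learning model. We prove a converse that applies to all distribution-free tests. For every bounded loss and every sample size $m$, some region cannot be tested at a resolution finer than a universal constant times the uniform convergence rate, up to an additive term of order $\sqrt{\log m/m}$ that is in general unavoidable. For label-symmetric losses this term disappears, and the Rademacher complexity is, up to constants, the minimax separation rate of the hardest region. We then consider an arbitrary fixed region, without assuming uniform convergence. Any resolution attainable with $m$ observations is attained, to within $\eta$, by empirical risk minimization with $O(m\log m/\eta+1/\eta^2)$ observations, and the first term is sharp.
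\end{abstract}

\section{Introduction}
Many questions about a machine learning (ML) model concern a region $A$ of its parameter space. One may ask whether a sparse parameter is optimal, or how much is lost by restricting a regularization radius. \citet{dey2023} answer such questions with the set of almost empirical risk minimizers. If the empirical risk converges uniformly, this set is a valid confidence set, and a region can be rejected when the set misses it. They also propose a bootstrap test intended to be more powerful, and show by example that their construction can fail without uniform convergence. They leave open the power of their tests and the reach of the theory beyond uniformly learnable models.

Later work has mainly weakened the assumptions needed for validity. \citet{dey2024} use e-processes, and \citet{takatsu2025} obtain honest confidence sets by sample splitting, with width bounds under further conditions. Optimality is known in particular problems. For instance, \citet{kim2025} find the minimax separation rate for testing whether a given member of a finite parameter space is optimal. To our knowledge, no lower bound has been available that matches the uniform convergence rate in an arbitrary model.

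There are good reasons to doubt that such a bound exists. Learning can succeed where uniform convergence fails \citep{shalev2010}. A test returns a single bit, and testing can be far cheaper than learning \citep{goldreich1998,blais2021}. The minimal risk over a region is a scalar functional, and plug-in estimators of such functionals are often suboptimal \citep{valiant2011b,wu2016}. We therefore ask how much any valid test, designed with full knowledge of the model and the region, can gain over empirical risk minimization.

Our main idea is to turn a model's ability to overfit into a region that cannot be tested. We draw a population at random and record its risk minimizer. We then delete most of the possible minimizers, at random and at every scale of a partition tree. The survivors form a region too small to fit a typical population. However, a sample reveals so little about the minimizer that populations whose minimizer survived look just like typical ones.

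Our contributions are as follows:
\begin{itemize}
\item For label-symmetric losses, which include the zero-one and $L^1$ losses with binary labels, the hardest hypothesis ``$A$ contains a risk minimizer'' has minimax separation rate equal to the Rademacher complexity, up to universal constants (Theorem~\ref{thm:symmetric}).
\item For every bounded loss, uniform convergence is necessary for testing all regions at all tolerances with a common sample size. The two rates agree up to universal constants and an additive term whose order cannot be improved (Theorem~\ref{thm:general}, Example~\ref{ex:log}).
\item For each individual region, we bound the largest possible gain over empirical risk minimization and show that the bound is attained (Theorems~\ref{thm:single} and~\ref{thm:sharp}). At constant accuracy the gain in sample size is at most logarithmic.
\item The bootstrap test of Dey and Williams is valid and consistent for every region that can be consistently tested at all tolerances, whether or not uniform convergence holds (Corollary~\ref{cor:boot}).
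\end{itemize}

Section~\ref{sec:problem} defines the testing problem. Section~\ref{sec:hardest} treats the hardest region and Section~\ref{sec:single} treats a fixed region. Section~\ref{sec:compare} compares our results with the closest earlier ones, and Section~\ref{sec:conclusion} concludes.

\section{The Region Testing Problem}\label{sec:problem}
An ML model consists of a sample space $\Z$, a parameter space $\Theta$, and a loss $\ell:\Theta\times\Z\to[0,1]$. We assume that the suprema and infima below are measurable, as they are when $\Theta$ is countable. The letters $c,C$ denote positive universal constants that may change between appearances.

For a distribution $\D$ on $\Z$, the risk is $R_\D(\theta)=\E_{Z\sim\D}\ell(\theta,Z)$. A sample $S$ has empirical distribution $\D_S$ and empirical risk $\rhat_S=R_{\D_S}$. The set of $\varepsilon$-almost empirical risk minimizers (ERMs) is
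\[
\Thetahat_S^\varepsilon=\{\theta\in\Theta \mid \rhat_S(\theta)\le \inf\nolimits_\Theta\rhat_S+\varepsilon\}.
\]

\begin{definition}
A \emph{region} is a nonempty set $A\subseteq\Theta$. Its \emph{excess risk} and \emph{empirical excess risk} are
\[
e_\D(A)=\inf_A R_\D-\inf_\Theta R_\D,\qquad \ehat_S(A)=e_{\D_S}(A).
\]
\end{definition}
The set $\Thetahat_S^\varepsilon$ meets $A$ when $\ehat_S(A)<\varepsilon$ and misses it when $\ehat_S(A)>\varepsilon$. Inverting the confidence sets of Dey and Williams therefore amounts to thresholding $\ehat_S(A)$.

A \emph{test} is any measurable $\phi:\Z^m\to[0,1]$, read as a probability of rejection. It \emph{separates} $H_0$ from $H_1$ if $\E\phi\le1/3$ under every distribution in $H_0$ and $\E\phi\ge2/3$ under every distribution in $H_1$. Hypotheses range over all distributions on $\Z$.

\begin{definition}
The \emph{separation rate} $s_m(A)$ is the infimum of the $\varepsilon>0$ for which some test based on $m$ observations separates
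\[
H_0: A\text{ contains a risk minimizer}\qquad\text{from}\qquad H_1: e_\D(A)>\varepsilon.
\]
The \emph{resolution} $r_m(A)$ is the infimum of the $\varepsilon>0$ for which, at every tolerance $\delta\ge0$, some such test separates $e_\D(A)\le\delta$ from $e_\D(A)>\delta+\varepsilon$.
\end{definition}
The tests may depend arbitrarily on the model, the region and the tolerance.

\begin{definition}
The \emph{uniform convergence rate} of the model is $U_m=\sup_\D\E_{S\sim\D^m}\omega_S$, where
\[
\omega_S=\sup_\Theta(\rhat_S-R_\D)-\inf_\Theta(\rhat_S-R_\D).
\]
\end{definition}
Comparison with one fixed parameter gives
\[
U_m/2\le\sup_\D\E\sup_\Theta|\rhat_S-R_\D|\le U_m+m^{-1/2}.
\]
Thus $U_m\to0$ is the usual distribution-free uniform convergence property. The following is the guarantee of Dey and Williams in our notation.

\begin{proposition}\label{prop:upper}
Every region satisfies $s_m(A)\le r_m(A)\le6U_m$.
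\end{proposition}
\begin{proof}
The first inequality follows by taking $\delta=0$. For the second, note that $|\ehat_S(A)-e_\D(A)|\le\omega_S$ and $\Pr[\omega_S>3U_m]\le1/3$. Reject when $\ehat_S(A)>\delta+3U_m$.
\end{proof}

We use three published results. Let $X$ be uniform on $\{\pm1\}^n$ and let $g$ be standard Gaussian in $\R^n$. For $T\subseteq\R^n$, write
\[
b(T)=\E\sup_{t\in T}\ip{X}{t},\qquad w(T)=\E\sup_{t\in T}\ip{g}{t}.
\]
Diameters are Euclidean.
\begin{itemize}
\item \emph{Majorizing measures} \citep{talagrand2021}. Every finite $T\subseteq\R^n$ has successively finer partitions $\V_0=\{T\},\V_1,\dots,\V_K$, the last into singletons, such that $|\V_k|\le2^{2^k}$ and
\begin{equation}\label{eq:mm}
\sum_{k}2^{k/2}\diam V_k(t)\le Cw(T)\quad\text{for all }t\in T.
\end{equation}
Here $V_k(t)$ is the cell of $\V_k$ containing $t$.
\item \emph{Hypercontractivity} \citep{bonami1970}. If $f:\{\pm1\}^n\to\{0,1\}$ has Fourier coefficients $\widehat f(J)$ and $0\le\kappa\le1$, then
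\begin{equation}\label{eq:hyper}
\sum_{J\subseteq\{1,\dots,n\}}\kappa^{|J|}\widehat f(J)^2\le(\E f(X))^{2/(1+\kappa)}.
\end{equation}
\item \emph{Bounded differences} \citep{mcdiarmid1989}. A function of $n$ independent variables that changes by at most $a$ when one variable changes is subgaussian with variance proxy $na^2/4$.
\end{itemize}

\section{The Necessity of Uniform Convergence}\label{sec:hardest}
In this section we reverse Proposition~\ref{prop:upper} for a suitably chosen region.

\subsection{Paired Samples}
Fix a list of pairs $\mathbf z=(z_i^+,z_i^-)_{i\le n}$ in $\Z$. For $x\in\{\pm1\}^n$, let $\D_x$ be the empirical distribution of $z_1^{x_1},\dots,z_n^{x_n}$. Let $\bar R$ be the empirical risk on all $2n$ points, and define $t_\theta\in[-\frac12,\frac12]^n$ by $t_\theta(i)=\frac12\big(\ell(\theta,z_i^-)-\ell(\theta,z_i^+)\big)$. Then
\begin{equation}\label{eq:risk}
R_{\D_x}(\theta)=\bar R(\theta)-\ip{x}{t_\theta}/n.
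\end{equation}
Put $T_{\mathbf z}=\{t_\theta\mid\theta\in\Theta\}$ and $B(n)=\sup_{\mathbf z}b(T_{\mathbf z})$, with $B(0)=0$.

\begin{definition}
A model is \emph{label-symmetric} if every $z\in\Z$ has a partner $\bar z$ such that $\ell(\theta,z)+\ell(\theta,\bar z)=1$ for all $\theta$.
\end{definition}
For such a model we may restrict the supremum defining $B(n)$ to pairs $(\bar z_i,z_i)$. Under this convention $\bar R\equiv\frac12$ and $t_\theta(i)=\ell(\theta,z_i)-\frac12$, so $B(n)/n$ is the worst-case Rademacher complexity
\[
\mathfrak R_n=\sup_{z_1,\dots,z_n}\E\sup_{\theta\in\Theta}\frac1n\sum_{i=1}^nX_i\,\ell(\theta,z_i).
\]

\begin{lemma}\label{lem:pairs}
Under either convention, $B$ is nondecreasing, $mU_m\le4B(m)$, and every admissible list of $n$ pairs satisfies $w(T_{\mathbf z})\le C_0B(n)$ for a universal constant $C_0$.
\end{lemma}
\begin{proof}
Adding a pair cannot decrease $b$, by Jensen's inequality. Symmetrization bounds each of $m\E\sup(\rhat_S-R_\D)$ and $m\E\sup(R_\D-\rhat_S)$ by $2B(m)$.

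For the last claim, take $1\le k\le n$ pairs and repeat each of them $j=\lfloor n/k\rfloor\ge n/(2k)$ times. A sum of $j$ random signs is symmetric, and its mean absolute value is at least $\sqrt{j/3}$. Jensen's inequality therefore gives $B(n)\ge\sqrt{j/3}\,B(k)$, so that $B(k)\le\sqrt{6k/n}\,B(n)$.

We now follow the usual proof of the multiplier inequality \citep{ledoux1991}. Write $g_i=X_i\int_0^\infty I(|g_i|>s)\,ds$, with the signs independent of the magnitudes. If $N_s$ is the number of $i$ with $|g_i|>s$, then
\[
w(T_{\mathbf z})\le\int_0^\infty\E B(N_s)\,ds\le B(n)\int_0^\infty\sqrt{6\Pr[|g_1|>s]}\,ds.\qedhere
\]
\end{proof}

\subsection{Thinning a Set at Every Scale}
Let $I_1,\dots,I_m$ be independent and uniform on $\{1,\dots,n\}$. For an unknown $x\in\{\pm1\}^n$, consider the observation $Y=(I_j,x_{I_j})_{j\le m}$. A sample of size $m$ from $\D_x$ can be written as a function of $Y$, so a lower bound for tests based on $Y$ applies to our problem.

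The next lemma is the core of the argument. It removes most of the complexity of a set in a way that $Y$ cannot detect. Its second-moment calculation is a multiscale form of soft covering \citep{wyner1975,han1993}.

\begin{lemma}\label{lem:thin}
Let $0<\kappa\le1/2$ and $m\le\kappa n$. Let $T\subseteq\R^n$ be finite, let $\tau:\{\pm1\}^n\to T$ be any map, and let $\Pr[X\in G]\ge0.999$. Then there is a nonempty $T'\subseteq T$ with the following properties.
\begin{itemize}
\item[(a)] We have $b(T')\le C_1\sqrt\kappa\,w(T)+C_\kappa\diam T$, where $C_1$ is universal and $C_\kappa$ depends only on $\kappa$.
\item[(b)] For every $G'$ with $\Pr[X\in G']\ge0.9$, no test based on $Y$ separates $\{x\in G\mid\tau(x)\in T'\}$ from $G'$.
\end{itemize}
\end{lemma}
\begin{proof}
We may replace $T$ by the range of $\tau$. Take $x=X$ independent of the indices. Let $\rho$ be the law of $\tau(X)$, and let $\rho_Y$ be its conditional law given $Y$. Choose partitions satisfying \eqref{eq:mm}.

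\emph{Information at each scale.} For a cell $V$, let $f(x)=I(\tau(x)\in V)$. Conditioning on $Y$ retains exactly the Fourier terms indexed by $J\subseteq\{I_1,\dots,I_m\}$. A union bound shows that a given $J$ is retained with probability at most $(m/n)^{|J|}$. Hence \eqref{eq:hyper} gives
\[
\E\rho_Y(V)^2\le\rho(V)^{2/(1+\kappa)}\le\rho(V)^{2-2\kappa}.
\]
By concavity,
\begin{equation}\label{eq:info}
\sum_{V\in\V_k}\frac{\E\rho_Y(V)^2}{\rho(V)}\le\sum_{V\in\V_k}\rho(V)^{1-2\kappa}\le|\V_k|^{2\kappa}\le2^{2\kappa2^k}.
\end{equation}

\emph{The random subset.} Put $M_k=400\cdot2^k\cdot2^{2\kappa2^k}$. Set $q=1$ on the root cell. For $V\in\V_k$ with parent $V^-\in\V_{k-1}$, set
\[
q(V)=\min\{q(V^-),\,M_k\rho(V)\}.
\]
The root survives, and each child $V$ of a surviving cell survives independently with probability $q(V)/q(V^-)$. These choices are independent of $(X,Y)$, and $V$ survives with overall probability $q(V)$. Let $T'$ consist of the points whose cell in $\V_K$ survives. Define
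\[
W(t)=\frac{I(t\in T')}{q(V_K(t))},
\]
so that $\E W(t)=1$.

Let $j$ be the last level at which $t$ and $t'$ share a cell. Then $\E W(t)W(t')=1/q(V_j(t))$. Along a branch, $1/q$ either stays constant or rises to $1/(M_k\rho(V_k(t)))$. Telescoping gives
\[
\E W(t)W(t')-1\le\sum_{k=1}^K\frac{I(V_k(t)=V_k(t'))}{M_k\rho(V_k(t))}.
\]
Let $\overline W(Y)=\sum_tW(t)\rho_Y(t)$. Averaging over both the thinning and $Y$, and using \eqref{eq:info}, we obtain
\[
\E(\overline W(Y)-1)^2\le\sum_{k=1}^K\frac1{M_k}\sum_{V\in\V_k}\frac{\E\rho_Y(V)^2}{\rho(V)}\le\frac1{400}.
\]
We also have $\E[W(\tau(X))I(X\notin G)]\le0.001$, and the number $N_k$ of surviving cells in $\V_k$ has mean at most $M_k$. Consider the following three properties of the thinning, in which expectations are over $(X,Y)$ alone:
\begin{equation}\label{eq:three}
\begin{gathered}
\E(\overline W(Y)-1)^2\le0.01,\qquad \E[W(\tau(X))I(X\notin G)]\le0.01,\\
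N_k\le2^{k+1}M_k\quad\text{for all }k\ge1.
\end{gathered}
\end{equation}
By Markov's inequality, they fail with probabilities at most $1/4$, $1/10$ and $1/2$. Fix a thinning for which all three hold. The first implies that $T'$ is nonempty.

\emph{Proof of (a).} Choose a representative point in each cell, and let $v_V$ be the representative of $V$ minus that of $V^-$. Put $a_k^2=k+\log(2^{k+1}M_k)$. Let $\xi$ be the least nonnegative number such that $\ip{X}{v_V}\le\xi a_k\|v_V\|_2$ for all $k\ge1$ and all surviving $V\in\V_k$. For $u\ge2$, Hoeffding's inequality and $N_k\le e^{a_k^2}$ give
\[
\Pr[\xi>u]\le\sum_{k\ge1}N_ke^{-u^2a_k^2/2}\le\sum_{k\ge1}e^{-u^2k/4}.
\]
Thus $\E\xi\le C$. Summing the increments along each surviving branch yields
\[
b(T')\le C\max_{t\in T}\sum_{k=1}^Ka_k\diam V_{k-1}(t).
\]
There is a $k_0$, depending only on $\kappa$, such that $a_k^2\le2\kappa2^k$ for all $k>k_0$. By \eqref{eq:mm}, these levels contribute at most $C\sqrt\kappa\,w(T)$. The other levels contribute at most $C_\kappa\diam T$.

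\emph{Proof of (b).} Suppose that $\phi$ separates the two sets. Then $\E\phi(Y)\ge0.9\cdot\frac23=0.6$. By \eqref{eq:three}, $\E|\overline W(Y)-1|\le0.1$, so
\[
\E[W(\tau(X))\phi(Y)]=\E[\overline W(Y)\phi(Y)]\ge0.5.
\]
On the other hand, $W$ vanishes outside $T'$ and $\E W(\tau(X))\le1.1$. Conditioning on $X$ and splitting according to whether $X\in G$ bounds the same expectation by $1.1/3+0.01<0.5$. This is a contradiction.
\end{proof}

\subsection{The Hardest Region}
Fix a universal $\kappa\le1/2$, the reciprocal of an integer, with $C_0C_1\sqrt\kappa\le1/8$, and set $n=m/\kappa$. For finite $T\subseteq T_{\mathbf z}$, Lemmas~\ref{lem:pairs} and~\ref{lem:thin} give
\begin{equation}\label{eq:shrink}
b(T')\le\tfrac18B(n)+C\diam T,\qquad\text{while}\qquad \frac{B(n)}n\ge\kappa\frac{B(m)}m.
\end{equation}

\begin{theorem}\label{thm:symmetric}
Suppose that the model is label-symmetric and that every sample has an ERM. Then for every $m$,
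\[
c\,\mathfrak R_m\le\sup_As_m(A)\le\sup_Ar_m(A)\le6U_m\le24\,\mathfrak R_m.
\]
The lower bound holds even if the supremum is restricted to finite regions.
\end{theorem}
\begin{proof}
Only the first inequality remains to be proved, and we may assume $\mathfrak R_m>0$. Let $\Delta=\sup_{z,\theta,\theta'}|\ell(\theta,z)-\ell(\theta',z)|$, which is then positive.

Choose pairs $(\bar z_i,z_i)$ with $b(T_{\mathbf z})\ge B(n)/2$. For each $x$, choose a risk minimizer $\theta(x)$ for $\D_x$. Put $\tau(x)=t_{\theta(x)}$ and let $T$ be the range of $\tau$. By \eqref{eq:risk}, $b(T)=b(T_{\mathbf z})$. Also $\diam T\le\Delta\sqrt n$. Apply Lemma~\ref{lem:thin} with $G=\{\pm1\}^n$, and let
\[
A=\{\theta(x)\mid\tau(x)\in T'\}.
\]
If $\tau(x)\in T'$, then $A$ contains a risk minimizer for $\D_x$. For every $x$,
\[
n\,e_{\D_x}(A)=\max_{t\in T}\ip{x}{t}-\max_{t\in T'}\ip{x}{t}.
\]
This function changes by at most $2\Delta$ when one sign changes. By \eqref{eq:shrink}, its mean is at least $\frac38B(n)-C\Delta\sqrt n$. With probability at least $0.9$, it is no more than $3\Delta\sqrt n$ below its mean. Lemma~\ref{lem:thin}(b) therefore gives
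\begin{equation}\label{eq:sym}
s_m(A)\ge c\,\mathfrak R_m-C\Delta/\sqrt m.
\end{equation}

To absorb the last term, choose $z$ with $\sup_\theta\ell(\theta,z)-\inf_\theta\ell(\theta,z)\ge\Delta/2$, and let $\theta_1$ minimize $\ell(\cdot,z)$. Put $\gamma=1/(10\sqrt m)$. Let $\D_\pm$ give mass $\frac12\pm\gamma$ to $z$ and the rest to $\bar z$, so that
\[
R_{\D_\pm}(\theta)=\tfrac12\pm\gamma(2\ell(\theta,z)-1).
\]
Then $\theta_1$ is a risk minimizer for $\D_+$, and $e_{\D_-}(\{\theta_1\})\ge\gamma\Delta$. The Kullback--Leibler divergence between $\D_+^m$ and $\D_-^m$ is at most $16m\gamma^2=0.16$. By Pinsker's inequality, their total variation distance is below $1/3$. Hence $s_m(\{\theta_1\})\ge\Delta/(10\sqrt m)$, which together with \eqref{eq:sym} proves the claim.
\end{proof}

Without label symmetry, $\bar R$ is no longer constant. We handle this by working within a thin shell of nearly equal risks.

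\begin{theorem}\label{thm:general}
For every model with loss in $[0,1]$ and every $m$,
\[
c\,U_m-C\sqrt{\frac{\log(2m)}m}\le\sup_Ar_m(A)\le6U_m.
\]
In particular, $\sup_Ar_m(A)\to0$ if and only if the model has the distribution-free uniform convergence property.
\end{theorem}
\begin{proof}
The upper bound is Proposition~\ref{prop:upper}. For the lower bound, choose $n$ pairs and a finite set of parameters whose vectors $t_\theta$ form a set with $b\ge B(n)/2$. Divide $[0,1]$ into $n$ intervals of length $1/n$, and group these parameters by the interval containing $\bar R(\theta)$.

Within each group, $\max_\theta\ip{X}{t_\theta}$ is subgaussian with variance proxy $n/4$. The largest of the centered maxima therefore has mean at most $\sqrt{n\log n}$. Consequently, some group $\Theta'$, on which $\bar R$ lies in an interval $[a,a+1/n]$, satisfies
\begin{equation}\label{eq:shell}
b(T)\ge\tfrac12B(n)-\sqrt{n\log n},\qquad T=\{t_\theta\mid\theta\in\Theta'\}.
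\end{equation}

Let $\tau(x)$ maximize $\ip{x}{t}$ over $T$, let $\mu=\E\inf_\Theta R_{\D_X}$, and define
\[
G=\Big\{x\;\Big|\;\ip{x}{\tau(x)}\ge b(T)-3\sqrt n,\quad\big|\inf_\Theta R_{\D_x}-\mu\big|\le3/\sqrt n\Big\}.
\]
Bounded differences give $\Pr[X\notin G]\le3e^{-18}$. Apply Lemma~\ref{lem:thin} and put $A=\{\theta\in\Theta'\mid t_\theta\in T'\}$. If $x\in G$ and $\tau(x)\in T'$, then \eqref{eq:risk} gives
\[
e_{\D_x}(A)\le\delta:=a-\mu-b(T)/n+7/\sqrt n.
\]
Such an $x$ exists by Lemma~\ref{lem:thin}(b), so $\delta\ge0$.

Let $G'$ consist of the $x\in G$ with $\max_{t\in T'}\ip{x}{t}\le b(T')+3\sqrt n$. This set has probability at least $0.9$, and on it
\[
e_{\D_x}(A)\ge a-\mu-b(T')/n-6/\sqrt n.
\]
Lemma~\ref{lem:thin}(b), followed by \eqref{eq:shrink}, \eqref{eq:shell} and $\diam T\le\sqrt n$, gives
\[
r_m(A)\ge\frac{b(T)-b(T')}n-\frac{13}{\sqrt n}\ge\frac{3B(n)}{8n}-C\sqrt{\frac{\log n}n}.
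\]
Finally, $B(n)/n\ge\kappa U_m/4$ by Lemma~\ref{lem:pairs}.
\end{proof}

\subsection{Examples}
\begin{example}
Let the labels be binary, let $h(\cdot;\theta)$ take values in $[0,1]$, and use the loss $|h(x;\theta)-y|$. Flipping the label shows that the model is label-symmetric. This covers the norm-constrained neural network that \citet{dey2023} apply to binary labels, for which ERMs exist by compactness. By Theorem~\ref{thm:symmetric}, the worst-case Rademacher complexity of the network determines the separation rate of its hardest region. Neither bootstrapping nor any other method improves that rate by more than a constant factor.
\end{example}

\begin{example}
Consider all bounded convex $1$-Lipschitz losses on the Euclidean unit ball of $\R^d$. Learning to accuracy $\varepsilon$ takes $O(1/\varepsilon^2)$ observations \citep{shalev2010}. Every ERM succeeds with $\widetilde O(d/\varepsilon+1/\varepsilon^2)$ observations \citep{carmon2023}. Uniform convergence requires $\Omega(d/\varepsilon^2)$ observations \citep{feldman2016}. For small $\varepsilon$ and $d\ge C\log(1/\varepsilon)$, Theorem~\ref{thm:general} shows that some region also requires $\Omega(d/\varepsilon^2)$ observations to reach resolution $\varepsilon$.
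\end{example}

\begin{example}\label{ex:log}
The order of the additive term in Theorem~\ref{thm:general} cannot be reduced. Let $\Z=\{1,\dots,d\}$ and $\Theta=\{0,1\}^d$. Set $\ell(\theta,i)=\frac34\theta_i+\frac14u_{\theta,i}$, where the $u_{\theta,i}$ are drawn independently and uniformly from $[0,1]$. Put $h=2^{-3d}$.

For fixed $\D$, the risks of the parameters are independent and have densities bounded by $4d$. Take a union bound over an $h$-net of the simplex in $\ell^1$ and over intervals of length $4h$ with endpoints in $h\mathbb Z$. The probability that some $\D$ puts $2d$ risks in one interval of length $h$ is at most
\[
(3/h)^{d+1}\,(16hd\,2^d)^{2d}=2^{-d^2+O(d\log d)}.
\]
For large $d$, fix a model in which this does not happen, and take $m=2^{8d}$.

With probability tending to one, all empirical risks are within $h/2$ of their means. The empirical minimum over a given region is then attained within a fixed set of fewer than $2d$ parameters, and the same is true for $\Theta$. Hoeffding's inequality gives
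\[
\sup_Ar_m(A)\le C\sqrt{\log d/m}\le C\sqrt{\log\log m/m}.
\]
Now let $\D$ be uniform and let $v$ be the vector of errors in the empirical frequencies. The parameter $\theta_i=I(v_i>0)$ has $\rhat_S(\theta)-R_\D(\theta)\ge\|v\|_1/4$. Hence $U_m\ge c\sqrt{d/m}\ge c\sqrt{\log m/m}$.
\end{example}

\section{Efficient Testing of a Fixed Region}\label{sec:single}
A particular region can be much easier than the hardest one, and it can be testable when uniform convergence fails.

\begin{example}\label{ex:blocks}
Partition $\Z=\mathbb N$ into finite blocks of increasing size. Let the parameters be the nonempty sets contained in a single block, with $\ell(\theta,z)=I(z\in\theta)$. This class has infinite VC dimension, so $U_m\not\to0$. An infinite region has infimal risk zero under every distribution, and a finite region is handled by Hoeffding's inequality. Thus $r_m(A)\to0$ for each $A$, although not uniformly in $A$.
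\end{example}

We now show that $\ehat_S(A)$ adapts to the difficulty of each region. Writing $\tv$ for total variation distance, the only property of the model we need is
\begin{equation}\label{eq:lip}
|e_\D(A)-e_{\D'}(A)|\le2\tv(\D,\D').
\end{equation}

\subsection{Populations and Empirical Distributions}
Repeated observations distinguish a nonatomic population from the empirical distribution of $n$ points after about $\sqrt n$ draws. If both may be slightly perturbed, order $n/\log n$ draws are needed. The proof uses Poisson moment matching, as developed for support size and tolerant testing \citep{valiant2011b,wu2016,canonne2022}.

\begin{lemma}\label{lem:mimic}
Let $n\ge10m$ and $S\sim\D^n$. There are random distributions $Q_0$ and $Q_1$, defined jointly with $S$, such that
\[
\E\tv(Q_0,\D)\le\eta,\qquad\E\tv(Q_1,\D_S)\le\eta,\qquad\eta=\frac{Cm\log(2m)}n+\frac1{\sqrt n},
\]
and the mixtures $\E Q_0^m$ and $\E Q_1^m$ are within $0.02$ in total variation.
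\end{lemma}
\begin{proof}
Write $[z]$ for the unit mass at $z$ and $\|\cdot\|$ for the total variation norm of a signed measure. Put $M=10m$, $\lambda=M/n\le1$, $L=\lceil\log_2(4m)\rceil$ and $K=12L$.

Markov's polynomial inequality states that $\sup|p'|\le(2K^2/L)\sup|p|$ on $[0,L]$ whenever $\deg p\le K$. On these polynomials, the functional $p\mapsto p(\lambda)-p(0)$ therefore has norm at most $288L\lambda$. The dual unit ball is the convex hull of the signed point evaluations. Hence the functional is represented by a finitely supported signed measure $\sigma=\sigma_+-\sigma_-$ on $[0,L]$ with $\|\sigma\|\le288L\lambda$. The positive measures
\[
\nu_0=[0]+\sigma_+,\qquad\nu_1=[\lambda]+\sigma_-
\]
have equal moments up to order $K$.

To a finitely supported positive measure $\nu$ on $[0,L]$, associate the random measure
\[
\xi_\nu=M\nu(\{0\})\,\D+\sum_{v>0}v\sum_{j=1}^{N_v}[Z_{v,j}].
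\]
Here $N_v$ is Poisson with mean $M\nu(\{v\})/v$, each $Z_{v,j}$ has law $\D$, and all these variables are independent. The mean total mass is $M\|\nu\|$. Adding two measures $\nu$ corresponds to adding independent random measures.

Let $Q_i$ be $\xi_{\nu_i}$ normalized, with an arbitrary value if its mass is zero. For every distribution $P$ we have $\tv(Q_i,P)\le\|\xi_{\nu_i}-MP\|/M$. This gives $\E\tv(Q_0,\D)\le\|\sigma\|$. The component of $\xi_{\nu_1}$ arising from $[\lambda]$ is $\lambda\sum_{j\le N}[Z_j]$, where $N$ is Poisson with mean $n$. Taking $S=(Z_1,\dots,Z_n)$ gives
\[
\E\tv(Q_1,\D_S)\le\|\sigma\|+\E|N-n|/n\le\|\sigma\|+n^{-1/2}.
\]

Given $\xi_\nu$, draw a Poisson process with intensity $\xi_\nu$. By Poisson thinning, its unconditional law is as follows. Independently for each $k\ge1$, draw a Poisson number of points from $\D$, with mean
\[
\mu_k(\nu)=M\int\frac{e^{-v}v^{k-1}}{k!}\,\nu(dv),
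\]
and repeat each of these points $k$ times. The processes for $\nu_0$ and $\nu_1$ are thus within total variation distance $\sum_k|\mu_k(\nu_1)-\mu_k(\nu_0)|$. Expanding $e^{-v}$ and canceling the matched moments bounds this sum by
\[
M(1+\|\sigma\|)\sum_{s>K}\frac{2^{s+1}L^s}{(s+1)!}\le M(1+288L)\sum_{s>12L}\Big(\frac{2eL}s\Big)^s\le M(1+288L)2^{-12L}\le0.01.
\]

List the points of each process in random order and keep the first $m$, adding fresh draws from $Q_i$ if there are too few. The result has law $\E Q_i^m$. The number of points for $\nu_0$ dominates a Poisson variable with mean $10m$, so it is below $m$ with probability at most $0.01$. Coupling the two processes completes the proof.
\end{proof}

\subsection{Validity and Power Without Uniform Convergence}
\begin{theorem}\label{thm:single}
Let $A$ be a region in any model, let $m,n\ge1$, and let $\alpha\in(0,1)$. For every $\D$, with probability at least $1-\alpha$ over $S\sim\D^n$,
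\[
|\ehat_S(A)-e_\D(A)|\le\zeta:=r_m(A)+C\,\frac{m\log(2m)}n+C\sqrt{\frac{\log(2/\alpha)}n}.
\]
\end{theorem}
\begin{proof}
The claim is trivial for $n<10m$ once $C$ is large. Otherwise, write $e=e_\D(A)$ and $\bar e=\E\ehat_S(A)$, and take $Q_0,Q_1,\eta$ from Lemma~\ref{lem:mimic}. By \eqref{eq:lip} and bounded differences, $\ehat_S(A)$ is subgaussian with variance proxy $1/n$. Hence
\[
\E|e_{Q_0}(A)-e|\le2\eta,\qquad\E|e_{Q_1}(A)-\bar e|\le3\eta.
\]
Each of these deviations is at most $60\eta$ with probability at least $0.95$.

Suppose that $|\bar e-e|>\varepsilon+120\eta$ for some $\varepsilon>r_m(A)$. Put $\delta=\min\{e,\bar e\}+60\eta$, and take a test separating excess risk at most $\delta$ from excess risk above $\delta+\varepsilon$. One of $Q_0,Q_1$ lies in the null with probability at least $0.95$, and the other lies in the alternative with probability at least $0.95$. The rejection probabilities under the two mixtures then differ by at least $\frac13-0.1$. This contradicts Lemma~\ref{lem:mimic}.

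Therefore $|\bar e-e|\le r_m(A)+120\eta$. The subgaussian tail bound for $\ehat_S(A)-\bar e$ finishes the proof.
\end{proof}

In particular, $r_m(A)\to0$ if and only if $\ehat_S(A)$ is consistent uniformly over distributions.

The theorem also applies to the bootstrap. For $\varepsilon>0$, the bootstrapped plausibility of \citet{dey2023} is
\[
\pl^{\mathrm{boot},S}_\varepsilon(A)=\Pr_{S^*\sim\D_S^n}[\Thetahat_{S^*}^\varepsilon\cap A\ne\varnothing].
\]
Their validity theorem assumes a strong uniform convergence property. It also requires $A$ to contain every parameter whose excess risk is below some positive level. Neither condition appears in the following result, which covers every region of Example~\ref{ex:blocks}.

\begin{corollary}\label{cor:boot}
Let $\zeta$ be as in Theorem~\ref{thm:single}, and let $S\sim\D^n$.
\begin{itemize}
\item[(a)] If $e_\D(A)=0$, then $\pl^{\mathrm{boot},S}_{3\zeta}(A)\ge1-\alpha$ with probability at least $1-\alpha$.
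\item[(b)] If $e_\D(A)>5\zeta$, then $\pl^{\mathrm{boot},S}_{3\zeta}(A)\le\alpha$ with probability at least $1-\alpha$.
\end{itemize}
\end{corollary}
\begin{proof}
With probability at least $1-\alpha$, we have $|\ehat_S(A)-e_\D(A)|\le\zeta$. For such an $S$, apply Theorem~\ref{thm:single} to $\D_S$. It gives $|\ehat_{S^*}(A)-e_\D(A)|\le2\zeta$ with conditional probability at least $1-\alpha$. On that event, $\ehat_{S^*}(A)<3\zeta$ in case (a) and $\ehat_{S^*}(A)>3\zeta$ in case (b).
\end{proof}

The middle term in Theorem~\ref{thm:single} is a real cost. The construction below is modeled on the smoothed species estimators of \citet{orlitsky2016}.

\begin{theorem}\label{thm:sharp}
For every sufficiently large $m$, there are a model, a region $A$ with $r_m(A)\le Cm^{-1/4}$, and a distribution $\D$ such that, for every $n\le m^2$,
\[
\Pr_{S\sim\D^n}\Big[|\ehat_S(A)-e_\D(A)|\ge c\min\Big\{1,\frac{m\log m}n\Big\}\Big]\ge\frac12.
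\]
\end{theorem}
\begin{proof}
Let $\Z$ have $d=m^4$ points, and put $M=m/2$ and $t=\frac14\log m\ge1$. For a probability vector $p$, define
\[
u(y)=1-\frac{\sin\sqrt y}{\sqrt y},\qquad f(x)=\frac{e^{-x}u(tx)}t,\qquad F(p)=\frac1M\sum_zf(Mp_z).
\]

\emph{The model.} The function $u$ is smooth and nonnegative on $[0,\infty)$, with $u(0)=0$. Both $u$ and $u'$ are bounded, and $u''(y)=O(y^{-3/2})$. It follows that $\int_0^\infty|f''|\le C$. Splitting $f''$ into its negative and positive parts gives $f=f_1-f_2$, where each $f_i$ is concave, vanishes at zero, and has $|f_i'|\le C$. Define $F_i$ from $f_i$ as $F$ is defined from $f$.

The parameters are the pairs $(i,q)$ with $i\in\{1,2\}$ and $q$ a probability vector. The loss is
\[
\ell((i,q),z)=F_i(q)+\ip{\nabla F_i(q)}{[z]-q}.
\]
By concavity, $\inf_qR_p(i,q)=F_i(p)$. Since $F\ge0$, the region $A=\{i=1\}$ has excess risk $F(p)$. The loss is bounded by a universal constant, so an affine rescaling into $[0,1]$ changes only the constants below.

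\emph{A good estimator.} Expanding $u$ gives
\[
f(x)=e^{-x}\sum_{k\ge1}a_k\frac{x^k}{k!},\qquad a_k=\frac{(-t)^{k-1}k!}{(2k+1)!},\qquad|a_k|\le e^t.
\]
Set $a_0=0$. Take a Poisson number of observations with mean $M$, and let $N_z$ be the resulting independent counts. Then $M^{-1}\sum_za_{N_z}$ is unbiased for $F(p)$, with variance at most $e^{2t}/M=2m^{-1/2}$. More than $m$ observations are requested with probability at most $2/m$. Thresholding this estimator and applying Chebyshev's inequality gives $r_m(A)\le Cm^{-1/4}$.

\emph{The empirical excess risk.} The function $v(y)=u(y)/y$ has $v(0)=1/6$ and $v'(0)=-1/120$. It is below $1/6$ for $y>0$ and tends to zero at infinity. Hence $v(y)\le1/6-c\min\{1,y\}$. For uniform $\D$,
\[
F(\D)=e^{-M/d}v(tM/d)\ge1/6-Ct/m^3.
\]
With probability at least $1/2$, the $n$ observations are distinct, and then
\[
F(\D_S)\le v(tM/n)\le1/6-c\min\{1,tM/n\}.
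\]
Since $tM/n\ge t/(2m)$, the claim follows for large $m$.
\end{proof}

At a fixed confidence level, Theorem~\ref{thm:single} is therefore sharp up to constants throughout the range $m\log m\le n\le m^{5/4}$.

\section{Comparison to Earlier Converse Results}\label{sec:compare}
The closest classical result to Theorem~\ref{thm:general} is the key theorem of \citet{vapnik1991}. It shows that the minimal empirical risk converges on every superlevel set of the risk exactly when one-sided uniform convergence holds. That theorem is asymptotic and concerns empirical risk minimization alone. Ours applies to every distribution-free test and compares rates at each sample size.

In property testing, \citet{goldreich1998} showed that some classes are about as hard to test as to learn, and random codes are a familiar source of hard properties. \citet{blais2021} prove lower bounds of order $d/\log d$ for Boolean classes that satisfy a strong shattering condition in dimension $d$. Our theorems find a hard region inside every bounded loss class. A code chosen at one scale captures only Sudakov's lower bound on the complexity, which can lose a logarithmic factor. Thinning the whole partition tree removes that loss.

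In functional estimation, a logarithmic gain in sample size over the plug-in estimator is known for entropy and several related functionals \citep{valiant2011b,wu2016,orlitsky2016}. \citet{valiant2011a} proves that a canonical tester is nearly optimal for symmetric properties satisfying a continuity condition. Transferring such lower bounds by random labeling appears in \citet{blais2021} and, for Wasserstein distances, in \citet{nilesweed2022}. Lemma~\ref{lem:mimic} uses the same ingredients, with labels drawn from the population itself. What Theorem~\ref{thm:single} adds is a sharp comparison that requires no symmetry or other structure. Its proof applies to every bounded functional that is Lipschitz in total variation.

\section{Concluding Remarks and Future Work}\label{sec:conclusion}
We have shown that uniform convergence is the minimal assumption for testing all regions at all tolerances with a common sample size, and that it determines the attainable resolution. For a fixed region, uniform convergence is unnecessary. At constant accuracy, empirical risk minimization and its bootstrap are then within a logarithmic factor of the best sample size.

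The results assume bounded losses and validity over all distributions, and restricted families of distributions may allow larger gains. Theorem~\ref{thm:symmetric} treats the exact null hypothesis, whereas Theorems~\ref{thm:general} and~\ref{thm:single} compare against procedures that handle every tolerance. For general losses, the exact null should involve only the complexity of nearly optimal parameters, and we have not determined its rate. Finally, our hard regions come from a random construction. It remains to identify which structured families, such as sparse or low-rank regions, are equally hard.

\begin{thebibliography}{99}\small
\bibitem[Blais et al.(2021)]{blais2021} E. Blais, R. Ferreira Pinto Jr., and N. Harms. VC dimension and distribution-free sample-based testing. In \emph{STOC}, 2021.
\bibitem[Bonami(1970)]{bonami1970} A. Bonami. \'Etude des coefficients de Fourier des fonctions de $L^p(G)$. \emph{Annales de l'Institut Fourier}, 20, 1970.
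\bibitem[Canonne et al.(2022)]{canonne2022} C. Canonne, A. Jain, G. Kamath, and J. Li. The price of tolerance in distribution testing. In \emph{COLT}, 2022.
\bibitem[Carmon et al.(2023)]{carmon2023} D. Carmon, R. Livni, and A. Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. arXiv:2311.05398, 2023.
\bibitem[Dey and Williams(2023)]{dey2023} N. Dey and J. P. Williams. Valid inference for machine learning model parameters. arXiv:2302.10840, 2023.
\bibitem[Dey et al.(2024)]{dey2024} N. Dey, R. Martin, and J. P. Williams. Generalized universal inference on risk minimizers. arXiv:2402.00202, 2024.
\bibitem[Feldman(2016)]{feldman2016} V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. In \emph{NeurIPS}, 2016.
\bibitem[Goldreich et al.(1998)]{goldreich1998} O. Goldreich, S. Goldwasser, and D. Ron. Property testing and its connection to learning and approximation. \emph{Journal of the ACM}, 45, 1998.
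\bibitem[Han and Verd\'u(1993)]{han1993} T. S. Han and S. Verd\'u. Approximation theory of output statistics. \emph{IEEE Transactions on Information Theory}, 39, 1993.
\bibitem[Kim and Ramdas(2025)]{kim2025} I. Kim and A. Ramdas. Locally minimax optimal and dimension-agnostic discrete argmin inference. arXiv:2503.21639, 2025.
\bibitem[Ledoux and Talagrand(1991)]{ledoux1991} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem[McDiarmid(1989)]{mcdiarmid1989} C. McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, 1989.
\bibitem[Niles-Weed and Rigollet(2022)]{nilesweed2022} J. Niles-Weed and P. Rigollet. Estimation of Wasserstein distances in the spiked transport model. \emph{Bernoulli}, 28, 2022.
\bibitem[Orlitsky et al.(2016)]{orlitsky2016} A. Orlitsky, A. T. Suresh, and Y. Wu. Optimal prediction of the number of unseen species. \emph{Proceedings of the National Academy of Sciences}, 113, 2016.
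\bibitem[Shalev-Shwartz et al.(2010)]{shalev2010} S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Learnability, stability and uniform convergence. \emph{Journal of Machine Learning Research}, 11, 2010.
\bibitem[Takatsu and Kuchibhotla(2025)]{takatsu2025} K. Takatsu and A. K. Kuchibhotla. Honest inference for stochastic optimization. arXiv:2501.07772, 2025.
\bibitem[Talagrand(2021)]{talagrand2021} M. Talagrand. \emph{Upper and Lower Bounds for Stochastic Processes}. Springer, second edition, 2021.
\bibitem[Valiant(2011)]{valiant2011a} P. Valiant. Testing symmetric properties of distributions. \emph{SIAM Journal on Computing}, 40, 2011.
\bibitem[Valiant and Valiant(2011)]{valiant2011b} G. Valiant and P. Valiant. Estimating the unseen: An $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. In \emph{STOC}, 2011.
\bibitem[Vapnik and Chervonenkis(1991)]{vapnik1991} V. N. Vapnik and A. Ya. Chervonenkis. The necessary and sufficient conditions for consistency in the empirical risk minimization method. \emph{Pattern Recognition and Image Analysis}, 1, 1991.
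\bibitem[Wu and Yang(2016)]{wu2016} Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Transactions on Information Theory}, 62, 2016.
\bibitem[Wyner(1975)]{wyner1975} A. D. Wyner. The common information of two dependent random variables. \emph{IEEE Transactions on Information Theory}, 21, 1975.
\end{thebibliography}

\end{document}
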